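# Scoring DAGs under Arbitrary Unobserved Confounding with Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery under dense unobserved confounding usually rests on a model of the confounder, which is taken to be additive and of low rank, or to have few states. We show that in large sparse networks of categorical variables the principle of independent mechanisms can replace such a model. The confounder may have any dimension and any law, and may enter each mechanism in any way. Suppose that the mechanisms are exchangeable and satisfy positivity, locality and faithfulness conditions. Then a polynomial-time score recovers, from $O(\log p)$ samples, the Markov equivalence class on any prespecified ancestral set of $o(\sqrt{p/\log p})$ of the $p$ variables. For $\sqrt p$ variables this is impossible with any amount of data. If the mechanisms are drawn from log-concave priors, the same score recovers the equivalence class of the whole graph, with a sample size of optimal order. The constants are very large, but do not depend on the dimension of the confounder.

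## 1 Introduction

A hidden variable that acts on most of the observed ones destroys the conditional independencies on which causal discovery is built. Batch effects in genomics and ancestry in genetic studies are familiar examples. Methods that allow arbitrary hidden variables, such as FCI [17], then return a nearly complete graph.

Bellot and van der Schaar [3] proposed the principle of independent mechanisms as a way out. They consider the linear Gaussian model $X=WX+BH+E$, with few confounders $H$ and dense loadings $B$. They trim the large singular values of the data and score directed acyclic graphs (DAGs) on what remains. Their guarantee concerns the retention of true edges, and they leave general distributions and functional relationships open. Their argument uses both low rank and independence of mechanisms, which raises the question of how much the second can do without the first.

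We answer this question for categorical variables in the general structural model
$$X_i=f_i(X_{\mathrm{Pa}(i)},H,E_i),\qquad i=1,\dots,p, \tag{1}$$
with independent noise variables $E_i$ and no model for $H$.

### 1.1 Contributions

Our starting point is that the dependence of a mechanism on $H$ can be split in two. One part can be predicted from many disjoint groups of other variables, so it can be adjusted for. The rest is shared with only a few other mechanisms. If mechanisms are assigned independently of the graph, those few are unlikely to lie near the variables under study, and the rest acts as private noise.

This suggests a score: repeatedly discard the best predictors of a set of variables, and adjust for the predictors that remain. We prove three results about it.

1. **Arbitrary confounding.** With exchangeable mechanisms, $O(\log p)$ samples suffice to answer all local independence queries among $o(\sqrt{p/\log p})$ prespecified variables (Theorem 1). On the whole graph, the score selects $O(p\log p)$ candidate edges and misses $O(\log p)$ true ones, in expectation.
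2. **Exact recovery.** With log-concave priors on the mechanisms, all queries are answered (Theorem 2). This gives the entire equivalence class, and the interventional distribution of each variable once its parents are known. It covers mixtures with any number of latent classes and probit networks with any number of Gaussian confounders.
3. **Lower bounds.** The threshold in the first result is sharp up to a factor $\sqrt{\log p}$. The sample size in the second has optimal order (Theorem 3).

### 1.2 Related work

Most work on dense confounding removes a low-rank component from a linear model [3, 6, 8, 16, 21]. Agrawal et al. [1] allow nonlinear additive mechanisms. Their main theorem recovers a causal ordering when the confounding spans a fixed finite-dimensional space with pervasive eigenvalues.

For categorical data, Anandkumar et al. [2] learn mixtures of undirected models under rank conditions. The closest result is due to Mazaheri et al. [11], who allow arbitrary mechanisms and a known number $q$ of latent classes. For maximum degree $d$ and $p\gtrsim d^3\log q$, they prove generic identifiability using $p^{O(d^2\log q)}$ rank tests. They also observe that $q\ge 2^p$ classes can produce any law on binary variables from the empty graph. Our bounds do not depend on $q$ and hold in that regime too. Their theorem needs no exchangeability and applies to small graphs, so ours does not contain it. We know of no earlier finite-sample guarantee for a global confounder that is unrestricted in both dimension and functional form.

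Several ingredients are borrowed. Independence of mechanisms is expressed as a group invariance in [4, 10]. The causal de Finetti theorem [9] uses exchangeable samples, whereas we use exchangeable mechanisms. Observed variables stand in for a confounder in [12, 20]. The energy increment argument comes from regularity lemmas [18] and from the pinning lemma [13, 15], and a related argument is used for structure learning in [5]. The threshold $\sqrt p$ is a birthday bound, as in the finite de Finetti theorem [7]. That theorem averages over the permutation, while all our samples share one permutation. Theorem 2 relies on a geometric inequality of Nazarov, Sodin and Volberg [14].

## 2 Problem formulation

Let $G$ be a DAG on $[p]$ in which each node has at most $d$ neighbours, and let each $X_i$ take values in $[k]$. A *table* for node $i$ is a conditional distribution $Q_i(y\mid x)$ of $X_i$ given its parents, listed in increasing order. Tables $Q=(Q_1,\dots,Q_p)$ define a Bayesian network $P_Q$, with marginal $P_{Q,T}$ on a set $T$.

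The confounder $H$ has law $\mu$ on an arbitrary measurable space. A *mechanism* $\theta_i$ is a measurable map from values of $H$ to tables. In this notation (1) reads
$$\mathbb P(X=x)=\int\prod_{i=1}^p\theta_i(x_i\mid x_{\mathrm{Pa}(i)},h)\,d\mu(h). \tag{2}$$
The graph and $\mu$ are fixed and unknown. The mechanisms are drawn once, and we then observe $n$ independent samples from (2).

**Assumption 1.** (Independent mechanisms.) *The nodes are divided into fixed types. Each type has at least $\gamma p$ nodes, all of the same in-degree. The joint law of $(\theta_1,\dots,\theta_p)$ is invariant under permutations within types.*

The types need not be known. The assumption holds if each mechanism is drawn independently from an arbitrary prior attached to its type.

Let $B_r(T)$ be the set of nodes within distance $r$ of $T$ in the skeleton. Let $P^r_{Q,T}$ be the law of $X_T$ in the *truncated network*, in which all variables outside $B_r(T)$ are set to $1$. We write TV for total variation distance.

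**Assumption 2.** (Positivity and locality.) *Each type has a fixed closed convex set of permitted tables, with entries at least $\alpha>0$, that contains all values of its mechanisms. There is a function $\omega(r)\to0$ such that, for all permitted $Q$ and all $T$ and $r$,*
$$\mathrm{TV}(P_{Q,T},P^r_{Q,T})\le |T|\,\omega(r).$$

Locality limits propagation along the edges of $G$. It does not limit the reach of $H$. It holds if directed paths have bounded length. It also holds if in-degrees are at most $d_0$ and any two rows of a permitted table are within TV distance $\kappa<1/d_0$. In that case a node-by-node coupling gives $\omega(r)=(d_0\kappa)^r$.

### 2.1 The challenge of an arbitrary confounder

Model (2) alone says nothing about $G$, since the choice $H=X$ explains any law with the empty graph. Under our assumptions $H$ may still have far more coordinates than the data matrix has entries, so it cannot be estimated. It may also modify the strength of edges, so subtracting an estimate of $\mathbb E[X\mid H]$ would not restore conditional independence.

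### 2.2 The challenge of defining the signal

How much of $H$ can be seen depends on the model. Two well separated latent classes can be read from each sample. An enormous number of classes with independent tables looks like a single network with averaged tables. A signal condition must therefore cover every resolution.

Given the mechanisms, a *measurement* is a finite-valued variable $Z$ with an arbitrary conditional law given $H$. Put $\theta_i^Z=\mathbb E[\theta_i(H)\mid Z]$. For each value of $Z$, the law $P_{\theta^Z}$ is an unconfounded network on $G$ with permitted tables.

A *query* is a triple $(i,j,S)$ with distinct $i,j\notin S$ and $|S|\le d$. Define
$$I_Z(i,j\mid S)=\mathbb E\big[I_{P_{\theta^Z}}(X_i;X_j\mid X_S)\big],$$
the average conditional mutual information in these networks. It vanishes whenever $S$ d-separates $i$ and $j$ in $G$. An answer to a query is *$\varepsilon$-accurate* if it is within $\varepsilon$ of $I_Z(i,j\mid S)$ for some measurement $Z$.

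**Assumption 3.** (Faithfulness at every resolution.) *Almost surely, $I_Z(i,j\mid S)\ge\beta>0$ for every measurement and every query of the following two kinds: $i$ and $j$ are adjacent; or $i-l-j$ is an unshielded non-collider and $l\notin S$.*

Without confounding this is a form of restricted strong faithfulness [19]. We use it only to turn accurate answers into a graph.

## 3 Scoring DAGs without a model of the confounder

Fix $\varepsilon>0$ and put $D=d+2$. We use small constants $\eta,\delta$, large constants $r_0,\ell,K,\Lambda$, a rapidly growing sequence of constants $m_0<\dots<m_{K+1}$, and the numbers $N_t=\Lambda^{t+1}\lceil\log p\rceil$. They are specified in Appendix A.1. A *scale* is a pair $(s,t)\in[K]^2$. In the lemmas, $p$ is sufficiently large.

### 3.1 The dense part of a mechanism

By Assumption 1 we may first draw a list of mechanisms, and then *place* them on the nodes by an independent, uniformly random, type-preserving bijection. We condition on the list. Nothing in this subsection depends on the placement.

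A *probe* $\tau$ of size $m$ is a thought experiment on one draw of $H$. It visits $m$ distinct mechanisms in a fixed order. It feeds each one an input determined by the earlier outputs, and draws one output from it. Its outcome is $Z_\tau\in[k]^m$. Thus $\mathbb P(Z_\tau=z\mid H)$ is a *monomial*, that is, a product of one entry from each of the $m$ mechanisms.

Separate probes and $X$ are drawn independently given $H$. Probes on disjoint sets of mechanisms can be concatenated, and we say that the result *extends* each of them. Running a truncated network in topological order is a probe.

Give tables the norm $\|Q\|^2=k^{-d}\sum_{x,y}Q(y\mid x)^2$, which is at most $1$, and write $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$. For a mechanism $a$, put
$$\theta_a^\tau=\mathbb E[\theta_a(H)\mid Z_\tau],\qquad e_a(\tau)=\|\theta_a^\tau\|_2^2\in[0,1].$$
We call $e_a(\tau)$ the *energy*. If $\sigma$ extends $\tau$, then
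$$\|\theta_a^\sigma-\theta_a^\tau\|_2^2=e_a(\sigma)-e_a(\tau). \tag{3}$$
The energy that survives the deletion of $N$ mechanisms is
$$v_a(m,N)=\min_{|F|\le N}\ \max\{e_a(\tau):\ \tau\text{ has size at most }m\text{ and avoids }F\cup\{a\}\}.$$
It is nondecreasing in $m$ and nonincreasing in $N$.

A scale $(s,t)$ is *regular* for $a$, with *exceptional set* $F_a\not\ni a$, if $|F_a|\le N_{t-1}$ and every probe of size at most $m_{s+1}$ avoiding $F_a\cup\{a\}$ has energy at most $v_a(m_{s-1},N_{t+1})+\delta$.

At a regular scale, a probe is *good* if it has size $m_{s-1}$, avoids $F_a\cup\{a\}$, and has energy at least $v_a(m_{s-1},N_{t+1})$. By the definition of $v_a$, a good probe can be found outside any set of $N_{t+1}/2$ mechanisms, padding a smaller probe if necessary.

Suppose that $\sigma$ equals or extends a good probe, and that $\sigma'$ extends $\sigma$, has size at most $m_{s+1}$, and avoids $F_a\cup\{a\}$. Then (3) gives
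$$\|\theta_a^{\sigma'}-\theta_a^{\sigma}\|_2\le\sqrt\delta. \tag{4}$$

**Lemma 1.** (Existence of the dense part.) *For every mechanism $a$, all but $4K/\delta$ scales are regular. At a regular scale there is a function $\phi_a$, with values in the permitted tables, such that $\|\theta_a^\tau-\phi_a(H)\|_2\le4\sqrt\delta$ for every good probe $\tau$.*

*Proof.* A scale is regular if $v_a(m_{s+1},N_{t-1})-v_a(m_{s-1},N_{t+1})\le\delta$. These differences are nonnegative. Adding and subtracting $v_a(m_{s-1},N_{t-1})$ shows that their sum over all scales telescopes to at most $4K$. This proves the first claim.

Put $\phi_\tau=\mathbb E[\theta_a^\tau\mid H]$. If $\tau,\tau'$ are disjoint good probes, (4) applied to their concatenation gives $\|\theta_a^\tau-\theta_a^{\tau'}\|_2\le2\sqrt\delta$. Taking conditional expectations given $(H,Z_\tau)$, and given $H$, we obtain
$$\|\theta_a^\tau-\phi_{\tau'}\|_2\le2\sqrt\delta,\qquad\|\phi_\tau-\phi_{\tau'}\|_2\le2\sqrt\delta.$$
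Fix a good $\tau_0$ and set $\phi_a=\phi_{\tau_0}$. For any good $\tau$, apply these bounds with a good $\tau'$ disjoint from both $\tau$ and $\tau_0$. ∎

### 3.2 Reading the dense part from data

A probe chooses the inputs of mechanisms, which an observer cannot do. The observer can, however, take many similar probes and keep those whose inputs happen to have the required values. Random placement makes this selection nearly unbiased.

**Lemma 2.** (The dense part is observable.) *Fix $a$, a regular scale and its exceptional set. With probability at least $1-p^{-3}$ over the placement, the following holds. For every set $U$ of at most $m_sN_t$ nodes, there are a set $T$ disjoint from $U$, with $|T|\le m_s/\ell$, and a function $g$ with values in the permitted tables, such that*
$$\mathbb E\|g(X_T)-\phi_a(H)\|\le7\sqrt\delta.$$

*Proof.* See Appendix A.2.

### 3.3 A peeled score function

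Write $\mathrm{Ent}$ for entropy and $\widehat{\mathrm{Ent}}$ for its empirical version. For a set $A$ and a scale $(s,t)$, choose successively, for $u=1,\dots,N_t$,
$$T_u\in\arg\min\big\{\widehat{\mathrm{Ent}}(X_A\mid X_T):\ |T|\le m_s,\ T\cap(A\cup T_1\cup\dots\cup T_{u-1})=\emptyset\big\}.$$
The *peeled score* uses the last of these sets:
$$\mathcal S_{s,t}(A)=\widehat{\mathrm{Ent}}(X_A\mid X_{T_{N_t}}). \tag{5}$$
Neighbours of $A$ in the graph are used up in the early rounds, while dense confounding survives them. We answer a query by
$$\hat I(i,j\mid S)=\operatorname*{median}_{(s,t)}\big[\mathcal S_{s,t}(S\cup\{i\})+\mathcal S_{s,t}(S\cup\{j\})-\mathcal S_{s,t}(S)-\mathcal S_{s,t}(S\cup\{i,j\})\big]. \tag{6}$$
The bracket is the gain in score from adding $j$ to a parent set $S$ of $i$.

Call a scale *valid* for $A$ if the mechanisms placed in $J=B_{r_0}(A)$ satisfy three conditions:

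- the scale is regular for each of them;
- the conclusion of Lemma 2 holds for each of them;
- none of them lies in the exceptional set of another.

Let $\mathcal E$ be the event that the empirical law of every set of at most $m_K+D$ variables is within TV distance $\eta$ of its law under (2).

**Lemma 3.** (Effect of peeling.) *Suppose that $\mathcal E$ holds, $|A|\le D$, and $(s,t)$ is valid for $A$. Then there is one measurement $Z$ such that, for all $A'\subseteq A$,*
$$\big|\mathcal S_{s,t}(A')-\mathbb E\,\mathrm{Ent}(P_{\theta^Z,A'})\big|\le\varepsilon/4.$$

*Proof.* See Appendix A.3.

To estimate the graph on a set $V$, we use the queries within $V$, as in the PC algorithm [17]. Accept $S$ for the pair $i,j$ if $\hat I(i,j\mid S)<\beta/2$. Join the pair if no set is accepted. Mark an unshielded triple $i-l-j$ as a collider if some accepted set for $i,j$ omits $l$.

### 3.4 Guarantees on recovery of $G$

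Probabilities below are over both the mechanisms and the sample.

**Theorem 1.** (Arbitrary confounding.) *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. There are tuning constants and a constant $C$, depending only on $k,d,\alpha,\gamma,\omega,\varepsilon$, with the following property. If $n\ge C\log p$ and $V\subseteq[p]$ is fixed in advance, then $\hat I$ is $\varepsilon$-accurate on all queries within $V$ with probability at least*
$$1-C|V|^2\frac{\log p}{p}.$$

To reach the whole graph we must exclude priors under which a few mechanisms share a feature of $H$ by coincidence. It is enough to generalize the Gaussian loadings of [3] as follows.

**Assumption 4.** (Log-concave priors.) *For a node of type $c$, $\theta_i=\Theta_c(\zeta_i)$. The parameters $\zeta_i$ are independent. Within each type they have a common, compactly supported, log-concave law on a Euclidean space of any dimension. The table $\Theta_c(\zeta)(h)$ is continuous in $\zeta$. Along every segment in the support, parametrized affinely by $u\in[0,1]$, each entry $f(u,h)$ is smooth in $u$ and satisfies, for some constants $L_1,L_2,\dots$,*
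$$\Big\|\sup_u|\partial_u^jf(u,H)|\Big\|_{L^m(\mu)}\le L_m^{\,j}\,j!\qquad(j,m\ge1).$$

If the prior is log-concave on the mechanisms themselves, then $\Theta_c$ is affine and $L_m=1$.

**Theorem 2.** (The whole graph.) *Suppose that Assumption 4 also holds, and allow the constants to depend on $(L_m)$. If $n\ge C\log p$, then with probability at least $1-C/p$, $\hat I$ is $\varepsilon$-accurate on all queries.*

**Corollary 1.** (Graph recovery.) *Add Assumption 3 and take $\varepsilon=\beta/4$.*

*(a) In Theorem 1, if $V$ contains the parents of its members, the Markov equivalence class of the graph on $V$ is recovered exactly, with the stated probability.*

*(b) In Theorem 2, the Markov equivalence class of $G$ is recovered exactly, with the stated probability.*

*(c) In Theorem 1, consider the graph on $[p]$ that joins $i,j$ when $\hat I(i,j\mid\emptyset)\ge\beta/2$. In expectation it has $O(p\log p)$ edges and misses $O(\log p)$ edges of $G$.*

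**Corollary 2.** (Causal effects.) *Let $A=\{i\}\cup\mathrm{Pa}(i)$. For each set $T=T_u$ chosen for $A$, compute the empirical adjustment $\sum_{x_T}\hat P(x_T)\hat P(X_i=y\mid X_{\mathrm{Pa}(i)}=x,x_T)$, with $0/0=0$. Take the median over rounds and then over scales. The result is within $\varepsilon$ of $\mathbb P(X_i=y\mid do(X_{\mathrm{Pa}(i)}=x))$. This holds simultaneously for all such $A\subseteq V$ in Theorem 1, and for all nodes in Theorem 2, with the stated probabilities.*

**Theorem 3.** (Lower bounds.) *For suitable fixed constants in the assumptions and all large $p$, the following hold.*

*(a) Let $|V|\ge\sqrt p$. For every sample size and every estimator, there is a model in which the estimated skeleton on $V$ is wrong with probability at least $1/30$. The model satisfies Assumptions 1–3, its mechanisms are independent, and $V$ contains the parents of its members.*

*(b) For even $p$, recovering the skeleton with probability at least $1/2$ in all models satisfying Assumptions 1–4 requires $n\ge(\tfrac12-o(1))\log_2p$, even without confounding.*

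*Proofs.* See Appendices A.4–A.7.

### 3.5 Computational cost

Each round in (5) compares $O(p^{m_K})$ sets, so all queries are answered in time $np^{O(1)}$. The method needs bounds on the constants in the assumptions. It does not use the types, the priors or $\mu$.

The sequence $m_s$ grows like a tower of exponentials, and in Theorem 2 it also involves a constant obtained by compactness. The results therefore settle identifiability and the dependence on $p$. They do not give a practical procedure.

## 4 Examples

**Any number of latent classes.** Let $H$ take $q$ values with arbitrary weights. Draw $(\theta_i(1),\dots,\theta_i(q))$ uniformly from a compact convex set of $q$-tuples of permitted tables. Assumption 4 holds with $L_m=1$ for every $q$. No separation of the classes and no lower bound on their weights is needed.

For a family meeting all four assumptions, take a binary network of in-degree at most one, with constant fractions of roots and non-roots. Permit the tables with entries at least $\alpha$ in which the parent, if any, raises the child's probability by a fixed margin. Locality holds with $\kappa=1-2\alpha$. Conditioning on $X_S$ preserves the odds ratio of each remaining edge and keeps its joint probabilities bounded below. Conditional correlations multiply along paths, and Assumption 3 follows.

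**Any number of Gaussian confounders.** A binary counterpart of the model in [3], with interactions added, is
$$\theta_i(1\mid x,h)=\alpha+(1-2\alpha)\,\Phi(w_i^\top x+b_i^\top h+x^\top A_ih),\qquad H\sim\mathcal N(0,I_q).$$
Draw $(w_i,b_i,A_i)$ from a log-concave law on a Euclidean ball of fixed radius. A Gaussian with any covariance, conditioned on that ball, is allowed.

Along a segment, the argument of $\Phi$ has a slope $\Delta$ that is Gaussian with bounded mean and variance. Since $|\Phi^{(j)}|\le j^{j/2}$ and $\|\Delta^j\|_{L^m}\le(C\sqrt{mj})^j$, Assumption 4 holds with $L_m=O(\sqrt m)$. This is uniform in $q$ and involves no spectral gap.

## 5 Conclusions

In large sparse categorical networks, independence of mechanisms can take the place of a model of the confounder. Exchangeability identifies the structure on about $\sqrt p$ variables at once, and in general no more. Log-concave priors extend this to the whole graph, at the order of sample size needed without confounding.

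Several questions remain open. We do not treat continuous variables, hubs, or networks that fail locality. We also do not know whether the sample size can be made polynomial in $1/\beta$, or whether the factor $\sqrt{\log p}$ between Theorems 1 and 3 can be removed.

# Appendix

Section A.1 fixes the constants, and Sections A.2 and A.3 prove Lemmas 2 and 3. The remaining sections prove the results of Section 3.4.

## A Proofs

### A.1 Constants and elementary facts

We use $|B_r(T)|\le|T|D^r$ and the following two facts.

**(F1)** Corresponding rows of tables $Q,Q'$ are within TV distance $k^D\|Q-Q'\|$. The TV distance between two sequentially generated vectors is at most the sum of the TV distances between their successive conditional laws, averaged under the first law.

**(F2)** Suppose that the laws of $(Y,O)$ and $(Y',O')$ are within TV distance $u\le1/2$, and that $Y,Y'$ take at most $k^D$ values. Then
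$$|\mathrm{Ent}(Y\mid O)-\mathrm{Ent}(Y'\mid O')|\le h_2(u)+uD\log k,$$
where $h_2$ is binary entropy. To see this, couple the pairs and condition on the indicator that they agree. The bound does not depend on the range of $O$.

The constants are chosen in the following order.

1. In A.3 and A.6, $o_\eta(1)$ denotes a quantity that tends to zero with $\eta$, at a rate depending only on $k,d,\alpha$. Choose $\eta$ so that the final errors there are at most $\varepsilon/4$.
2. Choose $r_0$ with $D\omega(r_0)\le\eta$, and put $\ell=D^{r_0+1}$. Choose $\delta$ with $\ell k^D\sqrt\delta\le\eta$, and put $K=\lceil15\ell/\delta\rceil$.
3. Choose $r(m)$ with $(m+D)\omega(r(m))\le\eta$, and put $b(m)=\lceil(4k^m\alpha^{-dm}/\delta)^2\rceil$. Set $m_0=1$ and
$$m_{s+1}=\ell D\,b(m_s)\,m_s+m_sD^{r(m_s)}.$$
For Theorem 2, add to the right side the constant $M(m_s)$ of Lemma 5.
4. Choose an integer $\Lambda\ge4m_{K+1}$ that is large enough for A.2 and such that, at every scale,
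$$D^{2r(m_s)+1}\,\ell\,(N_{t-1}+1+m_{s-1})<N_t/2. \tag{7}$$

Small values of $p$ are covered by increasing $C$ in the theorems.

### A.2 Proof of Lemma 2

Write $m=m_{s-1}$ and $b=b(m)$. Choose $r$ with $k^m\,bmD\,\omega(r)\le\delta$.

**First step: bundles.** There are at least $N_{t+1}/(2m)$ disjoint good probes. Each has a sequence of types, a rule for its inputs, and $k^m$ tables $c_\tau(z)=\mathbb E[\theta_a(H)\mid Z_\tau=z]$.

By the pigeonhole principle, a constant fraction of these probes have the same types and input rule, and satisfy $\|c_\tau(z)-c(z)\|\le\delta$ for all $z$ and one family of tables $c$. Group them into *bundles* of $b$ probes. There are at least $N_{t+1}/C_1$ bundles, where $C_1$ does not depend on $\Lambda$ or $p$.

Consider a bundle $\tau_1,\dots,\tau_b$. Put
$$\psi_u(z,H)=\mathbb P(Z_{\tau_u}=z\mid H),\qquad\bar\psi=b^{-1}\textstyle\sum_u\psi_u.$$
Let $T$ consist of the nodes at which its mechanisms are placed, together with their parents. Then $|T|\le Dbm\le m_s/\ell$.

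For $z\in[k]^m$, let $\chi_u(z)$ indicate that the parents of all nodes of $\tau_u$ take the input values prescribed along the outcome $z$. Let $\chi'_u(z)$ indicate that, in addition, these nodes take the values $z$. Define, with $0/0=0$,
$$\hat\psi(z)=\frac{\sum_u\chi'_u(z)}{\sum_u\chi_u(z)}\in[0,1],\qquad\Delta=\sum_z|\hat\psi(z)-\bar\psi(z,H)|\le k^m.$$
Let $g(X_T)$ be the projection of $\sum_z\hat\psi(z)c(z)$ onto the permitted tables.

The table $\sum_z\bar\psi(z,H)c(z)$ is within $\delta$ of $b^{-1}\sum_u\phi_{\tau_u}$. By Lemma 1 and Jensen's inequality, this average is within $4\sqrt\delta$ of $\phi_a$ in $\|\cdot\|_2$. Projection does not increase the distance to $\phi_a(H)$, so
$$\mathbb E\|g(X_T)-\phi_a(H)\|\le\mathbb E\Delta+\delta+4\sqrt\delta.$$
Call the bundle *successful* if $\mathbb E\Delta\le2\delta$ for the given placement. A successful bundle satisfies the bound in the lemma.

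**Second step: an ideal placement.** For each of the $bm$ mechanisms of the bundle, independently, choose a uniform node $i$ of its type and put the mechanism there. At each other node of $B_r(\{i\}\cup\mathrm{Pa}(i))$, put an independent uniform mechanism of the appropriate type. Call these choices a *configuration*. Run the resulting $bm$ truncated networks separately, and independently given $H$.

Fix $H$ and $z$, and average over both the configuration and the runs. The pairs $(\chi_u,\chi'_u)$ are independent. In each small network, the law of the parents of $i$ does not depend on the mechanism at $i$. Since the probes have the same types and input rule,
$$\mathbb E\chi_u=\pi,\qquad\mathbb E\chi'_u=\pi\,\psi_u(z,H),$$
where $\pi=\pi(z,H)\ge\alpha^{dm}$ does not depend on $u$.

Write $\bar\chi,\bar\chi'$ for the averages over $u$. From $\hat\psi\bar\chi=\bar\chi'$ we get
$$\pi|\hat\psi-\bar\psi|\le|\pi-\bar\chi|+|\bar\chi'-\pi\bar\psi|.$$
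Each term on the right has mean at most $1/(2\sqrt b)$. Hence $\mathbb E\Delta\le k^m\alpha^{-dm}/\sqrt b\le\delta/4$. By Markov's inequality, with probability at least $3/4$ the configuration satisfies
$$\mathbb E[\Delta\mid\text{configuration}]\le\delta. \tag{8}$$

**Third step: the true placement.** Reveal the placement in rounds. In each round, take a bundle none of whose mechanisms has been revealed. Reveal their nodes, and then the mechanisms in the corresponding balls. A round reveals at most $bmD^{r+1}$ mechanisms, and so uses up at most that many bundles. For large $\Lambda$ we can therefore play $8Dm_sN_t$ rounds.

Condition on the earlier rounds. Call a configuration *clean* if:

- its $bm$ central nodes are at mutual distance greater than $2r+3$;
- its balls contain no previously revealed node;
- its mechanisms are distinct and previously unrevealed.

Only $O(\log p)$ nodes have been revealed, and every type has at least $\gamma p$ members. An ideal configuration is thus clean with probability $1-O(\log p/p)$. Each clean configuration is at least as likely under the true placement, which samples without replacement from smaller pools. So each round yields a clean configuration satisfying (8) with conditional probability at least $1/2$.

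In a clean configuration the balls are disjoint and nonadjacent. Therefore $P^r_{\theta(h),T}$ is exactly the product law used in the ideal experiment. By Assumption 2, passing to the true law changes $\mathbb E\Delta$ by at most $k^m|T|\omega(r)\le\delta$, whatever the rest of the placement. The bundle is therefore successful.

By comparison with a binomial variable and Hoeffding's inequality, at least $2Dm_sN_t$ bundles succeed, except with probability $e^{-Dm_sN_t}\le p^{-3}$. The bundles are disjoint, so each node lies in at most $d+1$ of their sets $T$. Any set $U$ of at most $m_sN_t$ nodes thus misses the set $T$ of some successful bundle. ∎

### A.3 Proof of Lemma 3

The placement is now fixed, and we identify mechanisms with nodes. We have $|J|\le\ell$. Put $F=J\cup\bigcup_{j\in J}F_j$. By (7), we can choose pairwise disjoint probes $\tau_j$ that avoid $F$, with $\tau_j$ good for $j\in J$. Let $Z$ be their joint outcome, and let $F^*$ consist of $F$ and their nodes.

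Let $R_Q$ be the law of the truncated network on $J$, and let $Y$ be the outcome of the probe that runs this network. Thus $Y\mid H\sim R_{\theta(H)}$. Draw $X'\sim P_{\theta^Z}$, independently of everything else given $Z$. We must compare the score with $\mathrm{Ent}(X'_{A'}\mid Z)$. Write $\approx_u$ for closeness of laws within TV distance $u$.

**First step: factorization.** Put $r=r(m_s)$. Let $\sigma$ be any probe, possibly empty, that avoids $F^*$ and has size at most $m_sD^r$. Order $J$ topologically. Given $(Z,Z_\sigma,Y_{<j})$, the law of $Y_j$ is a row of
$$\mathbb E[\theta_j(H)\mid Z,Z_\sigma,Y_{<j}].$$
The conditioning is on a probe of size at most $\ell m_{s-1}+m_sD^r+\ell\le m_{s+1}$. This probe extends $\tau_j$. It avoids $F_j\cup\{j\}$, because validity gives $F_j\cap J=\emptyset$. By (4), the displayed table is within $\sqrt\delta$ of $\theta_j^Z$ in $\|\cdot\|_2$.

By (F1), replacing $Y$ with a draw from $R_{\theta^Z}$ changes the joint law by at most $\ell k^D\sqrt\delta\le\eta$. Assumption 2, applied to $\theta^Z$, then gives
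$$(Y_A,Z,Z_\sigma)\approx_{2\eta}(X'_A,Z,Z_\sigma). \tag{9}$$

**Second step: the lower bound.** The sets $T_u$ chosen for $A'$ are pairwise disjoint. By (7), more than half of them miss $B_{2r+1}(F^*)$. Call these sets *far*, and let $T$ be one of them. Let $\sigma$ run the truncated network on $B_r(T)$, and let $O$ be its outputs on $T$.

The sets $B_r(A)$ and $B_r(T)$ are disjoint and nonadjacent. Given $H$, the law of $(X_A,X_T)$ is therefore within $\eta$ of $P^r_{\theta(H),A}\otimes P^r_{\theta(H),T}$. The first factor is within $2\eta$ of $P^{r_0}_{\theta(H),A}$, since both are within $\eta$ of $P_{\theta(H),A}$. Together with (9), this gives
$$(X_A,X_T)\approx_{3\eta}(Y_A,O)\approx_{2\eta}(X'_A,O). \tag{10}$$
The minimized entropies are nondecreasing from round to round. By $\mathcal E$, (10) and (F2),
$$\mathcal S_{s,t}(A')\ge\mathrm{Ent}(X'_{A'}\mid O)-o_\eta(1)\ge\mathrm{Ent}(X'_{A'}\mid Z)-o_\eta(1). \tag{11}$$
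The last step uses the independence of $X'$ and $O$ given $Z$.

**Third step: the upper bound.** Apply Lemma 2 to each $j\in J$, with $U=A'\cup T_1\cup\dots\cup T_{N_t-1}$. The union $T$ of the resulting sets has size at most $m_s$, so it is a candidate in the last round. By Lemma 2, Lemma 1 and (4), the resulting functions $g=(g_j)$ of $X_T$ satisfy
$$\mathbb E\|g_j-\theta_j^Z\|\le(7+4+1)\sqrt\delta.$$
Let $\tilde P$ be the marginal of $R_g$ on $A'$, and let $P'=P_{\theta^Z,A'}$. By (F1) and Assumption 2, $\mathbb E\,\mathrm{TV}(\tilde P,P')\le13\eta$. Both laws give every value probability at least $\alpha^D$. Since $\tilde P$ is a function of $X_T$,
$$\mathrm{Ent}(X_{A'}\mid X_T)\le\mathbb E[-\log\tilde P(X_{A'})]\le\mathbb E[-\log P'(X_{A'})]+13\eta\alpha^{-D}.$$
Finally, $(X_A,Z)\approx_\eta(Y_A,Z)\approx_{2\eta}(X'_A,Z)$. The last expectation is therefore at most $\mathrm{Ent}(X'_{A'}\mid Z)+3\eta D\log(1/\alpha)$. Using $\mathcal E$ and (F2), we conclude that
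$$\mathcal S_{s,t}(A')\le\mathrm{Ent}(X'_{A'}\mid Z)+o_\eta(1). \tag{12}$$
Inequalities (11) and (12) prove the lemma. ∎

### A.4 Proof of Theorem 1

For $n\ge C\log p$, Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-1/p$, whatever the mechanisms.

Before the placement, fix an exceptional set for each mechanism and each of its regular scales. Lemma 2 holds for all these choices, except with probability $K^2p^{-2}$.

The exceptional sets of one mechanism have $O(\log p)$ members in total. Let $i\ne j$ be nodes. Given the mechanism at $i$, the one at $j$ is uniform over at least $\gamma p-1$ choices. It therefore lies in an exceptional set of the first with probability $O(\log p/p)$. By a union bound, this happens for no pair in $B_{r_0}(V)$, except with probability $O(|V|^2\log p/p)$.

Assume all these events, and let $A\subseteq V$ with $|A|\le D$. By Lemma 1, the fraction of scales that are not valid for $A$ is at most $4\ell/(K\delta)<1/2$. Take $A=S\cup\{i,j\}$. At each valid scale, Lemma 3 shows that the bracket in (6) is $\varepsilon$-accurate.

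The possible values of $I_Z(i,j\mid S)$ form an interval, because we may choose between two measurements by an independent coin and record the coin. The accurate answers thus also form an interval, which contains the median. ∎

### A.5 Proof of Theorem 2

We use the following result.

**Geometric lemma** ([14, §1 and its closing remark]). *Let $\nu$ be a probability measure with a log-concave density on a compact convex body $\mathcal F$. Let $\mathcal G\subseteq\mathcal F$ be closed, and let $\lambda>1$. Let $\mathcal G_\lambda$ consist of the points $x\in\mathcal G$ such that $\mathcal G$ occupies at least a fraction $1-1/\lambda$ of every segment in $\mathcal F$ containing $x$. Then $\nu(\mathcal G_\lambda)\le\nu(\mathcal G)^\lambda$.*

The next lemma is the analytic counterpart of the comparison lemma for polynomials in [14].

**Lemma 4.** *Under Assumption 4, for all $m\ge1$, $\lambda>1$ and $\xi>0$ there is $\xi'\in(0,\xi]$, depending only on these numbers and $L_m$, with the following property. For every fixed measurable $w$ with $|w|\le1$, and every monomial $\psi$ in $m$ specified mechanisms,*
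$$\mathbb P\Big(\Big|\int w\psi\,d\mu\Big|>\xi\Big)\le\mathbb P\Big(\Big|\int w\psi\,d\mu\Big|\ge\xi'\Big)^{\lambda}.$$

*Proof.* The joint law of the $m$ parameters is log-concave. If it is a point mass, the claim is trivial. Otherwise it has a log-concave density on the affine hull of its support, and we work in that hull.

The function $f=\int w\psi\,d\mu$ is continuous on the support. On any segment, the Leibniz rule and Hölder's inequality give
$$|f^{(j)}|\le\binom{j+m-1}{m-1}L_m^j\,j!\le2^m(2L_m)^j\,j!\qquad(j\ge0). \tag{13}$$

We claim that for some $\xi'\in(0,\xi]$, every function on $[0,1]$ satisfying (13) and $\sup|f|>\xi$ has $\mathrm{Leb}\{|f|<\xi'\}<1/\lambda$. Otherwise, take counterexamples with $\xi'\to0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly with all its derivatives. The limit satisfies (13), so it is real analytic. It is nonzero, yet it vanishes on a set of measure at least $1/\lambda$. This is a contradiction.

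With $\mathcal G=\{|f|\ge\xi'\}$, the claim gives $\{|f|>\xi\}\subseteq\mathcal G_\lambda$. Now apply the geometric lemma. ∎

**Lemma 5.** (Log-concave confounding is dense.) *Under Assumptions 1 and 4, for every $m$ there is a constant $M=M(m)$ such that, with probability $1-O(p^{-2})$ over the list,*
$$v_a(M,p^{1/3})\ge v_a(m,0)-\delta/2\qquad\text{for all }a.$$

*Proof.* Put $\xi=\delta/(4k^m)$ and $\lambda=4(m+4)$. Take $\xi'$ from Lemma 4, and set $M=m\lceil k^d/\xi'^2\rceil$. Fix $\lfloor\sqrt p\rfloor$ disjoint blocks of the list, each with $\lfloor\gamma\sqrt p\rfloor$ mechanisms of every type. All monomials below involve $m$ mechanisms.

*A greedy probe in each block.* Fix $a$ and a block not containing it. For a probe $\sigma$, put $w_\sigma=\theta_a(H)-\mathbb E[\theta_a^\sigma\mid H]$. Its entries lie in $[-1,1]$. If $\tau$ is disjoint from $\sigma$ and $\psi=\mathbb P(Z_\tau=z\mid H)$, then
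$$\int w_\sigma\psi\,d\mu=\mathbb E\big[(\theta_a(H)-\theta_a^\sigma)\,1\{Z_\tau=z\}\big]. \tag{14}$$
On the right, $\theta_a(H)$ may be replaced by its conditional mean given $(Z_\sigma,Z_\tau)$. So if an entry of (14) has absolute value at least $\xi'$, then appending $\tau$ raises the energy by at least $k^{-d}\xi'^2$, by (3) and the Cauchy–Schwarz inequality.

Start from the empty probe. While some monomial in unused mechanisms of the block gives such an entry, append the probe that feeds these mechanisms the inputs of the monomial. Break ties by a fixed rule. Since energy is at most $1$, the process ends at a *terminal* probe of size at most $M$.

*Terminal probes generalize.* Call $\sigma$ *thin* if, for every entry $w$ of $w_\sigma$ and every choice of types and entries, a monomial $\psi$ in fresh mechanisms from the priors satisfies
$$\mathbb P\Big(\Big|\int w\psi\,d\mu\Big|\ge\xi'\Big)\le p^{-1/4}.$$

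Fix the indices and the input rule of a probe $\sigma$ of size at most $M$ in the block. Condition on its mechanisms and on $\theta_a$. If $\sigma$ is not thin, the rest of the block contains $\Omega(\sqrt p)$ disjoint, independent tuples of the offending types. The probability that none reaches $\xi'$ is at most $\exp(-\Omega(p^{1/4}))$. There are $O(p^{M+2})$ choices of $a$, block and probe. Hence all terminal probes are thin, except with probability $O(p^{-2})$.

A terminal probe and its function $w_\sigma$ depend only on $\theta_a$ and the block. Suppose that it is thin, and let $\psi$ be a monomial that avoids $a$ and the block. By Lemma 4, each entry of $\int w_\sigma\psi\,d\mu$ exceeds $\xi$ in absolute value with conditional probability at most $p^{-\lambda/4}=p^{-m-4}$. A union bound over $O(p^{m+2})$ choices shows that this never happens, except with probability $O(p^{-2})$.

*Conclusion.* Let $\tau$, of size $m$, attain $v_a(m,0)$, and let $|F|\le p^{1/3}$. Some block misses $F$, $\tau$ and $a$. Let $\sigma$ be its terminal probe. Sum (14) over the $k^m$ outcomes of $\tau$, paired with the values of $\theta_a^\tau$. Since the entries of a table sum to at most $k^d$,
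$$e_a(\tau)=\mathbb E\langle\theta_a^\tau,\theta_a(H)\rangle\le\mathbb E\langle\theta_a^\tau,\theta_a^\sigma\rangle+k^m\xi\le\tfrac12e_a(\tau)+\tfrac12e_a(\sigma)+\delta/4.$$
Thus $e_a(\sigma)\ge v_a(m,0)-\delta/2$, and $\sigma$ avoids $F\cup\{a\}$. ∎

*Proof of Theorem 2.* Apply Lemma 5 to $m_0,\dots,m_K$. For $s\ge2$ we have $m_{s-1}\ge M(m_{s-2})$, and $N_{t+1}\le p^{1/3}$ for large $p$. Hence
$$v_a(m_{s-1},N_{t+1})\ge v_a(m_{s-2},0)-\delta/2.$$
So $(s,t)$ is regular for $a$, with an *empty* exceptional set, whenever $v_a(m_{s+1},0)-v_a(m_{s-2},0)\le\delta/2$.

These differences are nonnegative, and their sum over $2\le s\le K$ is at most $3$. Counting also $s=1$, at most $7/\delta$ values of $s$ fail for a given mechanism.

With probability $1-O(1/p)$, the event $\mathcal E$ holds and Lemma 2 holds for all mechanisms at all their remaining scales. For every $A$ with $|A|\le D$, the fraction of invalid scales is then at most $7\ell/(K\delta)<1/2$. Conclude as in A.4. ∎

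### A.6 Proofs of the corollaries

*Corollary 1.* Suppose that all queries within $V$ are accurate. By Assumption 3, no set is accepted for an adjacent pair. A nonadjacent pair is d-separated by the parent set of one of its members. That set lies in $V$, is accepted, and contains no common child of the pair. Hence the skeleton is correct and every unshielded collider is marked. Assumption 3 prevents any non-collider from being marked. The skeleton and the unshielded colliders determine the equivalence class [17]. This proves (a) and (b).

For (c), Theorem 1 with $V=\{i,j\}$ shows that each pair is answered inaccurately with probability $O(\log p/p)$. There are $O(p)$ true edges, which gives the bound on missed edges.

If $i,j$ are at distance greater than $2r+1$, their law under any permitted $Q$ is within $2\omega(r)$ of a product law. For a large constant $r$, this gives $I_Z(i,j\mid\emptyset)<\beta/4$ for all $Z$. Such a pair is joined only if it is answered inaccurately. There are $O(p)$ closer pairs, so the expected number of edges is $O(p\log p)$. ∎

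*Corollary 2.* Take a valid scale and a far set $T$, with $A'=A$ in the notation of A.3. By (11) and (12),
$$I(X'_A;Z\mid O)=\mathrm{Ent}(X'_A\mid O)-\mathrm{Ent}(X'_A\mid Z)=o_\eta(1).$$
By Pinsker's inequality, the law of $X'_A$ given $O$ is within expected TV distance $o_\eta(1)$ of $P_{\theta^Z,A}$. Both laws are bounded below by $\alpha^D$. The adjustment formula for $(X'_A,O)$ is therefore within $o_\eta(1)$ of
$$\mathbb E\,\theta_i^Z(y\mid x)=\mathbb E\,\theta_i(y\mid x,H)=\mathbb P(X_i=y\mid do(X_{\mathrm{Pa}(i)}=x)).$$
By $\mathcal E$ and (10), the empirical law of $(X_A,X_T)$ is within $6\eta$ of the law of $(X'_A,O)$. By the same lower bound, their adjustment formulas differ by $O(\eta\alpha^{-D})$. More than half of the sets are far and more than half of the scales are valid, so the two medians preserve the bound. ∎

### A.7 Proof of Theorem 3

*(a)* Take $V_0\subseteq V$ of size $v=\lceil\sqrt p\rceil$. Let $G_0$ consist of $\lfloor p/4\rfloor$ disjoint edges that avoid $V_0$, each lying inside $V$ or inside its complement. For $i<j$ in $V_0$, let $G_{ij}$ be $G_0$ with the edge $i\to j$ added.

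All variables are binary, and $H$ is uniform on $\{0,1\}^p$. Each root draws, once and independently, a uniform label in $[p]$. Its mechanism outputs the corresponding bit of $H$, flipped with probability $1/4$. Each non-root copies its parent, flipped with probability $3/8$. With roots and non-roots as the types, Assumptions 1–3 hold with fixed constants.

Given the graph, the law of the data depends only on the partition $\mathcal P$ of the roots by label. Suppose that under $G_0$ the pair $\{i,j\}\subseteq V_0$ is a block of $\mathcal P$. Then $X_i,X_j$ are fair bits that disagree with probability $3/8$, and the pair is independent of all other variables.

Exactly the same law of the data arises under $G_{ij}$ from the partition obtained by deleting $j$. That partition has the same number of blocks and one root fewer. Its probability is therefore $p\,\mathbb P_0(\mathcal P)$, where $\mathbb P_0$ refers to $G_0$.

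Let $R(\mathcal P)$ count the two-element blocks inside $V_0$. Let $s(\mathcal P)$ be the probability that the estimator reports no edge in $V_0$. The error under $G_0$ is at least $\mathbb E_0[1-s]$. The average error over the graphs $G_{ij}$ is at least
$$p\binom v2^{-1}\mathbb E_0[Rs]\ge\mathbb E_0[s\,1\{R\ge1\}].$$
The two errors thus sum to at least $\mathbb P_0(R\ge1)$.

For large $p$,
$$\mathbb E_0R\ge\binom v2\frac1p\Big(1-\frac1p\Big)^{p}\ge0.18,\qquad\mathbb E_0[R(R-1)]\le\binom v2^2p^{-2}\le0.26.$$
The second moment inequality gives $\mathbb P_0(R\ge1)\ge0.18^2/0.44>1/15$. One of the models therefore has error at least $1/30$.

*(b)* Let $G$ be a uniformly random perfect matching, with each edge directed towards its larger endpoint. Let the roots be fair bits, and let the other nodes be noisy copies as above. Assumptions 1–4 hold, with point masses as priors. The data take at most $2^{np}$ values, so the average probability of success is at most $2^{np}/(p-1)!!$. The claim follows from $\log_2(p-1)!!=(\tfrac12-o(1))\,p\log_2p$. ∎
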